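\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[lem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Sampling a square transportation polytope\\ in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm for sampling from the uniform distribution on nonnegative real $N\times N$ matrices with arbitrary prescribed positive row and column sums. It reaches total variation error $\varepsilon$ in $N^2\log^{O(1)}(NU/\varepsilon)$ operations on real numbers, where $U$ is the ratio of the largest sum to the smallest. Up to the logarithmic factor, this is the time needed to write the matrix down. Hardy inequalities show that a two-block Gibbs sampler mixes from a polynomially warm start in polylogarithmically many steps, whatever the margins. Warm starts are obtained by splitting the rows and columns of smaller tables.
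\end{abstract}

\section{Introduction}
\subsection{Overview}

Let $r\in(0,\infty)^I$ and $s\in(0,\infty)^J$ have the same total. The transportation polytope $\Omega(r,s)$ is the set of nonnegative $I\times J$ matrices with row sums $r$ and column sums $s$. When all sums are $1$, it is the set of doubly stochastic matrices. For square tables, our main result determines the cost of drawing a uniform point, up to logarithms.

\begin{thm}\label{main}
Let $I,J\le N$ with $N\geq2$, let $0<\varepsilon<1/2$, and let $U$ be the ratio of the largest margin to the smallest. There is a randomized algorithm which, given only $r,s,\varepsilon$, returns a point of $\Omega(r,s)$ whose law is within $\varepsilon$ of uniform in total variation. It uses
\[
O\big(N^2\log^C(NU/\varepsilon)\big)
\]
operations, where $C$ is an absolute constant.
\end{thm}

An operation is an arithmetic operation, comparison or elementary function on real numbers, or the drawing of a uniform or Gaussian variable.

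Uniform points of $\Omega(r,s)$ are needed for the volume test of Diaconis and Efron \cite{DE}, for sampling contingency tables \cite{DKM,Mo}, and for the study of random doubly stochastic matrices \cite{CDS}. The last problem is the motivating example of Diaconis, Lebeau and Michel \cite{DLM}. They found the exact exponential rate of convergence of a local Metropolis algorithm on a fixed polytope as the step size tends to zero. Their theorem does not say how the cost grows with $N$.

Polynomial bounds follow from general methods for convex sets. The best that we know for the present problem is due to Gu, Shi, Tian and Yang \cite{GSTY}. It uses about $N^2$ iterations, each a problem of linear algebra in about $N^2$ variables. Their total is about $N^{2\omega+2}$, with $\omega$ the exponent of matrix multiplication, and it would still be $N^4$ if an iteration took linear time. Among special methods, rescaling a matrix with independent entries is fast, but the resulting density is not uniform \cite{CSBZ}. Divide and conquer methods for tables appear in \cite{DZ}. For integer tables with arbitrary margins, a polynomial time sampler has recently been announced \cite{OAI}.

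Several of our tools come from earlier work. The Gibbs sampler of Section~\ref{sec3} is a version of the proximal sampler \cite{LST} adapted to the logarithmic barrier. That such a sampler can change every slack by an inverse polylogarithmic fraction in one step is a main point of \cite{GSTY}. Bounding a spectral gap by solving a divergence equation is classical, and is applied to hit-and-run in \cite{KV}. Weak Poincar\'e inequalities are from \cite{RW}. Passing between coarse and fine models is the idea of multigrid Monte Carlo \cite{GS}, and our order of coarsening is chosen using the continuous form of Barvinok's typical table \cite{Ba}. The new points are a polylogarithmic Poincar\'e inequality valid for all margins, and a sequence of warm starts of nearly linear total size.

The rest of this section defines weighted tables and proves two estimates on their entries. Section~\ref{sec2} proves the Poincar\'e inequality, and Section~\ref{sec3} turns it into a mixing bound. Section~\ref{sec4} shows how splitting rows gives warm starts. Section~\ref{sec5} arranges the splittings and proves Theorem~\ref{main}. The last section treats integer tables with large margins.

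\subsection{Basic definitions}

Adding two rows together does not preserve uniformity, so a larger class of measures is needed.

\begin{defin}
A \emph{weighted table} $T$ of size $p\times q$ consists of positive margins $r,s$ and positive integer weights $w_1,\dots,w_p$ and $v_1,\dots,v_q$, with $\sum w_i\le N$ and $\sum v_j\le N$. The cell $e=(i,j)$ has weight $k_e=w_iv_j$. The measure $\pi=\pi_T$ is the probability on $\Omega(r,s)$ with density proportional to $\prod_e x_e^{k_e-1}$. Put
\[
h_e=\E_\pi x_e,\qquad u_e=h_e/k_e .
\]
A row, column or cell of weight $1$ is called \emph{simple}.
\end{defin}

Rows are numbered so that $r_i/w_i$ is nonincreasing, and columns so that $s_j/v_j$ is nonincreasing. If $p=1$ or $q=1$ the polytope is a point, so we assume $p,q\ge2$. Every statement about rows has a counterpart for columns.

The letters $c,C$ denote positive absolute constants that may change from line to line. Fix an integer $\Lambda\ge C_0\log N$, with $C_0$ large. A quantity is \emph{negligible} if it is at most $e^{-c\Lambda}$. It stays negligible when multiplied by $(N\Lambda)^C$. An event holds \emph{typically} if its complement has negligible probability.

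We use the following standard facts on log-concave laws; see \cite{BGVV,LV}. Marginals and independent sums of such laws are log-concave. Let $Y$ be real and log-concave, with mean $h$ and variance $\sigma^2$.
\begin{enumerate}
\item[(L1)] The density of $Y$ is at most $1/\sigma$, and is at least $c/\sigma$ within distance $c\sigma$ of $h$. Also $\PP(Y\ge h)\ge1/e$ and $\PP(|Y-h|>a\sigma)\le e^{1-a}$. If the density is positive and varies by a bounded factor on an interval of length $\ell$, then $\sigma\ge c\ell$.
\item[(L2)] If $Y\ge0$, then $\PP(Y<ah)\le Ca$. If its density is $y^{k-1}$ times a log-concave function on $(0,\infty)$, then $\sigma^2\le h^2/k$ and $(k-1)\E(1/Y)\le k/h$. For $k=1$, the left side of the last inequality is replaced by the density at $0^+$.
\item[(L3)] A log-concave density on $\R^n$ with covariance $\Sigma$ is at most $(C\sqrt n)^n(\det\Sigma)^{-1/2}$.
\end{enumerate}
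In particular, typically $x_e\le\Lambda h_e$ for all $e$. Dividing each cell $e$ into $k_e$ parts shows that $\pi$ is a linear image of the uniform measure on a polytope of dimension less than $N^2$. By the Minkowski--Radon inequality for the centroid,
\begin{equation}\label{crude}
x_e\le N^2h_e\qquad\text{for all }x\in\Omega(r,s).
\end{equation}

\begin{lem}\label{efron}
Let $i'<i$ and $B_l=x_{il}/(x_{il}+x_{i'l})$. The $\pi$-probability of an event increasing in $(B_1,\dots,B_q)$ is at most $e$ times its probability for independent $B_l\sim\mathrm{Beta}(k_{il},k_{i'l})$. Moreover,
\begin{equation}\label{mono}
u_{ij}\le Cu_{i'j'}\qquad\text{whenever } i'\le i,\ j'\le j .
\end{equation}
\end{lem}
\begin{proof}
Condition on the other rows. This fixes $X_l=x_{il}+x_{i'l}$. The $B_l$ are then independent Beta variables conditioned on $\sum X_lB_l=r_i$. Since $r_i/w_i\le r_{i'}/w_{i'}$, the value $r_i$ is at most the unconditional mean of this sum. Efron's theorem \cite{Ef} says that for independent log-concave variables, the conditional probability of an increasing event is a nondecreasing function of their sum. So our probability is at most the probability conditional on the sum exceeding its mean, and (L1) gives the first claim.

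Write $B_l/(1-B_l)$ as a ratio of Gamma variables. The first claim gives $x_{il}/k_{il}\le Cx_{i'l}/k_{i'l}$ with probability at least $0.9$. With (L2) and Markov's inequality, this yields $u_{il}\le Cu_{i'l}$. The same argument for columns gives \eqref{mono}.
\end{proof}

\begin{lem}\label{small}
Let $S$ be a set of cells. Suppose that each $e\in S$ belongs to a $2\times2$ submatrix which contains no other cell of $S$, and on which $u\ge b_e>0$. Call $e$ \emph{large} if $x_e\ge ck_eb_e/\Lambda^3$. Typically, every $e\in S$ with $k_e>\Lambda^2$ is large. If $|S|\ge\Lambda$, then typically at least two thirds of the cells of $S$ are large.
\end{lem}
\begin{proof}
The first claim follows from (L1) and (L2). For the second, partition $S$ so as to assume $\Lambda\le|S|\le2\Lambda$. Put $Z_e=x_e/b_e$.

Consider the line through $x$ that changes only the submatrix of $e$. With probability at least $1/2$, each of its four entries is at least $c$ times its mean. The density on the line then varies by a bounded factor over a length $cb_e$. Hence the conditional variance of $Z_e$ on the line has expectation at least $c$. No other $Z_{e'}$ changes along it, so $\Var(\sum\theta_eZ_e)\ge c\max\theta_e^2$ for all $\theta$.

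By (L3), any $n$ of the $Z_e$ have joint density at most $(Cn)^n$. For $c_1$ small, they are all below $c_1/\Lambda$ with probability at most $100^{-n}$. A union bound shows that typically two thirds of the cells satisfy $x_e\ge c_1b_e/\Lambda$. Such a cell is large if $k_e\le\Lambda^2$.
\end{proof}

\section{Spectral Analysis of Weighted Tables}\label{sec2}

This section proves a Poincar\'e inequality in which the derivative in each entry is weighted by the size of that entry. A few cells are left out; the algorithm will sample them directly.

Put $K=\Lambda^{12}$. Let $J_0$ consist of column $1$ and the first $K$ simple columns after it, or all of them if there are fewer. Define the set of rows $I_0$ in the same way. Let $\mathcal F$ be the set of simple cells in $I_0\times J_0$, and let $\mathcal A$ be the set of all other cells. For a function $f$ on $(0,\infty)^{\mathcal A}$, put
\[
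\Gamma(f)=\sum_{e\in\mathcal A}\frac{x_e^2}{k_e}(\partial_ef)^2 .
\]

\begin{thm}\label{poinc}
For every weighted table and every $C^1$ function $f$ on $(0,\infty)^{\mathcal A}$ with $|f|\le1$,
\[
\Var_\pi f\le\Lambda^C\,\E_\pi\Gamma(f)+e^{-c\Lambda}.
\]
\end{thm}

We write $f$, after centering, as the divergence of a vector field $\xi$, and bound $\E\,k_e\xi_e^2/x_e^2$. For $k_e\ge2$, the bound comes from the curvature of the density. For $k_e=1$ there is no curvature. There we use a Hardy inequality along a field that leads away from the facet $\{x_e=0\}$.

Give the space of matrices with zero margins the Euclidean norm
\[
|\zeta|^2=\sum_{i,j\ge2}k_{ij}\zeta_{ij}^2/h_{ij}^2 .
\]
Gradients refer to this norm. By \eqref{crude}, the polytope has diameter at most $N^3$. Write $D\zeta=\operatorname{div}\zeta+\zeta\cdot\nabla\log\pi$.

A simple cell $e=(i,j)\in\mathcal A$ is \emph{inner} if $i,j\ge2$, and then we put $\sigma_e=h_e$. The other simple cells of $\mathcal A$ lie in the first row or column. For them, put
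\[
\sigma_{1j}^2=\sum_{i\ge2}h_{ij}^2/k_{ij},\qquad \sigma_{i1}^2=\sum_{j\ge2}h_{ij}^2/k_{ij}.
\]
In all cases $\sigma_e\le CNh_e$, by \eqref{mono}.

\begin{prop}\label{fields}
For every simple $e\in\mathcal A$, there is a Lipschitz vector field $\zeta$ on $\Omega(r,s)$ with these properties.
\begin{enumerate}
\item[i)] $0\le\zeta_e\le1$, and $\zeta_{e'}\le0$ on $\{x_{e'}=0\}$ for every $e'\ne e$.
\item[ii)] Everywhere, $|\zeta|+(D\zeta)_+\le(N\Lambda)^C/\sigma_e$.
\item[iii)] Typically, $\zeta_e=1$ and $|\zeta|+(D\zeta)_+\le\Lambda^C/\sigma_e$.
\item[iv)] If $e$ is inner, then typically $(x_e+h_e)D\zeta\le1/4$.
\end{enumerate}
\end{prop}
\begin{proof}
All cases use one construction. Choose a line (row or column) through $e$ and a parallel line, and let $e'$ be the cell facing $e$. Choose a set $S$ of other positions along these lines, and numbers $\omega_l>0$ for $l\in S$. Denote the entries at position $l$ by $x_l$ on the line of $e$ and $x_l'$ on the other line, with weights $k_l,k_l'$. Put
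\[
m_l=\frac{x_lx_l'}{x_l+x_l'},\qquad B_l=\frac{x_l}{x_l+x_l'},\qquad Q=\sum_{l\in S}\omega_lm_l .
\]
Let $\zeta^0$ have components $-\omega_lm_l$ at $x_l$, $\omega_lm_l$ at $x_l'$, $Q$ at $e$, and $-Q$ at $e'$. Set $\zeta=\zeta^0/\max(Q,Q_0)$, where $Q_0>0$ is chosen below so that typically $Q\ge Q_0$. Property i) is clear.

With $x_l+x_l'$ fixed, $\partial m_l/\partial x_l=1-2B_l$. Therefore
\[
D\zeta^0=\sum_{l}\omega_l\big((k_l+k_l')B_l-k_l\big)-(k_{e'}-1)Q/x_{e'},
\qquad |\zeta^0\cdot\nabla Q|\le Q\max_l\omega_l .
\]
Call the first sum $W$. Then
\begin{equation}\label{div}
D\zeta\le\frac{W_++\max_l\omega_l}{Q_0}.
\end{equation}
For independent Beta variables, $W$ is log-concave with mean zero and variance at most $\sum\omega_l^2k_l$. So if the parallel line comes before the line of $e$, Lemma~\ref{efron} shows that typically
\begin{equation}\label{W}
W\le\Lambda\Big(\sum_l\omega_l^2k_l\Big)^{1/2}.
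\end{equation}
By symmetry, assume $e=(i,j)$ with $j\notin J_0$. Then $J_0\setminus\{1\}$ consists of exactly $K$ simple columns, all before $j$.

\emph{Case 1: $i\ge2$.} Use rows $i$ and $1$, with $S=J_0\setminus\{1\}$ and $\omega_l=1$. Apply Lemma~\ref{small} to each of the two rows, using the submatrices $\{1,i\}\times\{l,j\}$ and $b=ch_e$. Typically both cells are large at a third of the positions. Since $m_l\ge\min(x_l,x_l')/2$, we may take $Q_0=cKh_e/\Lambda^3$. By \eqref{mono}, $|\zeta|\le C/h_e$. By \eqref{div} and \eqref{W}, typically $D\zeta\le C\Lambda^4/(\sqrt K h_e)=C/(\Lambda^2h_e)$. This gives iii) and iv).

For $i=1$, write $\sigma^2=\sigma_{1j}^2=\sum_{n\ge2}w_nu_{nj}^2$. Let $u_*=\max_{n\ge2}u_{nj}$ be attained in row $n_*$.

\emph{Case 2: $i=1$ and $\sigma^2\le2\Lambda^3u_*^2$.} Then $w_{n_*}\le2\Lambda^3$. Use rows $1$ and $n_*$, with $S$ and $\omega$ as in Case 1. As there, we may take $Q_0=cKu_*/\Lambda^3$, and $|\zeta|\le C/u_*$. Everywhere $W\le CK\Lambda^3$, so iii) follows from \eqref{div}.

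\emph{Case 3: $i=1$ and $\sigma^2>2\Lambda^3u_*^2$.} Use column $j$ and any column $j'\in J_0\setminus\{1\}$, with $S=\{2,\dots,p\}$ and $\omega_n=u_{nj}$. Lemma~\ref{small} applies in each of these columns, using the submatrices through $(1,1)$ and $b_n=cu_{nj}$. A row $n$ in which both cells are large contributes at least $cw_nu_{nj}^2/\Lambda^3$ to $Q$.

Typically this happens in every row with $w_n>\Lambda^2$. Sort the other rows by decreasing $w_nu_{nj}^2$, and cut them into consecutive groups of $\Lambda$. Typically each full group contains a row with both cells large. Its value of $w_nu_{nj}^2$ is at least $1/\Lambda$ times the total of the next group. The first group has total at most $\Lambda^3u_*^2<\sigma^2/2$. So we may take $Q_0=c\sigma^2/\Lambda^4$. Typically $m_n\le\Lambda h_{nj}$, which gives $|\zeta|\le C\Lambda\sigma/Q_0$. By \eqref{div} and \eqref{W}, the same bound typically holds for $D\zeta$. This proves iii).

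In each case, ii) follows from \eqref{div}, \eqref{crude} and $W\le\sum\omega_lk_l'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{poinc}]
Let $\eta=e^{-c_2\Lambda}$, where $c_2$ is much smaller than the constant in the exceptional probabilities above. Multiply $f$ by $\prod_{e\in\mathcal A}\chi(x_e/(\eta h_e))$, where $\chi$ increases smoothly from $0$ on $[0,1]$ to $1$ on $[2,\infty)$. By (L2), this changes the variance by $O(N^2\eta)$, and replaces $\E\Gamma(f)$ by at most $2\E\Gamma(f)+O(N^2\eta)$. So we may assume that $y_e:=x_e+\eta h_e\le2x_e$ on the support of $f$, for all $e\in\mathcal A$.

There is a field $\xi\in H^1(\pi)$ such that
\begin{gather}
\Var f=\E\sum_{e\in\mathcal A}\xi_e\partial_ef,\qquad |\xi|\le CN^3,\label{xi1}\\
\E\sum_{i,j\ge2}\frac{k_{ij}}{h_{ij}^2}|\nabla\xi_{ij}|^2+\E\sum_e(k_e-1)\frac{\xi_e^2}{x_e^2}\le\Var f,\label{xi2}
\end{gather}
and such that, for simple $e$, $\xi_e$ has zero trace on the part of $\{x_e=0\}$ where the density is positive. To obtain it, first replace the density by $\prod(x_e+\theta)^{k_e-1}$ with $\theta>0$. Take $\xi=\nabla\psi$, where $-D\nabla\psi=f-\E f$ with Neumann boundary conditions. Then \eqref{xi2} is Bochner's inequality on a convex domain; see \cite[Chapter 3]{Gr} for the regularity. The Neumann semigroup has nonnegative curvature, so $\|\nabla P_tg\|_\infty\le\|g\|_\infty/\sqrt t$ \cite{BGL}. Thus $P_t$ halves oscillations in time $C\operatorname{diam}^2$, and integrating in $t$ gives $|\nabla\psi|\le C\operatorname{diam}$. Now let $\theta\to0$ and take a weak limit.

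Let $e\in\mathcal A$ be simple, and let $\zeta$ be its field. By i) and the trace condition, the outward flux of $\pi\zeta\,\xi_e^2/y_e$ is nonnegative. The divergence theorem gives
\[
\E\,\zeta_e\frac{\xi_e^2}{y_e^2}\le\E\Big[\frac{2|\xi_e|\,|\zeta|\,|\nabla\xi_e|}{y_e}+\frac{\xi_e^2(D\zeta)_+}{y_e}\Big].
\]
The atypical event contributes negligibly to both sides and to $\E\xi_e^2/y_e^2$. This follows from ii), \eqref{xi1}, \eqref{xi2}, $|\xi_e|\le\sigma_e|\xi|$, $y_e\ge\eta h_e$ and Cauchy--Schwarz. On the typical event, use iii) and iv) and absorb multiples of $\xi_e^2/y_e^2$ into the left side. Up to negligible terms,
\begin{align}
\E\,\xi_e^2/y_e^2&\le\Lambda^Ch_e^{-2}\,\E|\nabla\xi_e|^2&&\text{if $e$ is inner},\label{H1}\\
\E\,\xi_e^2/y_e^2&\le\Lambda^C\sigma_e^{-2}\,\E\big(|\nabla\xi_e|^2+\xi_e^2\big)&&\text{otherwise}.\label{H2}
\end{align}
By \eqref{xi2} and \eqref{H1}, the sum of $\E k_e\xi_e^2/y_e^2$ over inner and non-simple cells is at most $\Lambda^C\Var f$ plus a negligible term. The same holds with $h_e$ in place of $y_e$, since typically $y_e\le2\Lambda h_e$.

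For a simple cell $(1,j)\in\mathcal A$ we have $\xi_{1j}=-\sum_{i\ge2}\xi_{ij}$, so
\[
\sigma_{1j}^{-2}\big(|\nabla\xi_{1j}|^2+\xi_{1j}^2\big)\le\sum_{i\ge2}\frac{k_{ij}}{h_{ij}^2}\big(|\nabla\xi_{ij}|^2+\xi_{ij}^2\big).
\]
The cells on the right are inner or non-simple, because $j\notin J_0$. The first column is treated in the same way. Summing \eqref{H2}, we obtain
\[
\E\sum_{e\in\mathcal A}k_e\xi_e^2/y_e^2\le\Lambda^C\Var f+e^{-c\Lambda}.
\]
Cauchy--Schwarz in \eqref{xi1} now gives $(\Var f)^2\le4(\Lambda^C\Var f+e^{-c\Lambda})\,\E\Gamma(f)$, and the theorem follows.
\end{proof}

\section{Total Variation Estimates}\label{sec3}

This section defines the Gibbs sampler and bounds its running time. Let $Y_e$, $e\in\mathcal A$, be independent of each other and of $x$, with densities proportional to
\[
y^{-k_e}\exp\big(-\Lambda k_e(y-1)^2/2\big),\qquad \tfrac12\le y\le\tfrac32 .
\]
Put $t_e=x_e/Y_e$. One step of the chain $P$ draws $t$ given $x$, and then draws $x$ given $t$, for the joint law in which $x\sim\pi$.

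The factor $y^{-k_e}$ cancels the powers of $x_e$ in $\pi$. Indeed, let $\gamma_t$ be the law with density proportional to
\[
\exp\Big(-\frac\Lambda2\sum_{e\in\mathcal A}k_e(x_e/t_e-1)^2\Big)
\]
on real matrices that have margins $r,s$ and are nonnegative on $\mathcal F$. Then the law of $x$ given $t$ is $\gamma_t$ conditioned on $\max_{\mathcal A}|x_e/t_e-1|\le1/2$.

Call a probability $\nu$ \emph{$(M,\delta)$-warm} if $\nu\le M\pi+\nu'$ for some measure $\nu'$ of mass at most $\delta$.

\begin{thm}\label{mix}
For every weighted table and every $(M,\delta)$-warm $\nu$,
\[
\|\nu P^n-\pi\|_{TV}\le\delta+M\big(e^{-n/\Lambda^C}+e^{-c\Lambda}\big).
\]
If the ratio of any two margins is at most $e^\Lambda$, the $n$ steps can be simulated in $npq\Lambda^C$ operations, with a further error of at most $\delta+nMe^{-c\Lambda}$.
\end{thm}
\begin{proof}
Write $y_e=x_e/t_e$. We first show that the conditioning is typically irrelevant. The potential of $Y_e$ has second derivative at least $\Lambda k_e/2$, and its minimum is at $1+O(1/\Lambda)$. So typically $\max|Y_e-1|\le1/8$. Put $H(a)=\gamma_t(\max|y_e-1|\le a)$. It follows that for typical $t$, $H(1/8)\ge H(1/2)/2$.

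Under $\gamma_t$, the vector $y$ has a Gaussian density of precision at least $\Lambda$, multiplied by a log-concave function. The Gaussian isoperimetric inequality for such laws \cite{BGL} gives
\[
\Phi^{-1}(H(1/2))\ge\Phi^{-1}(H(1/8))+3\sqrt\Lambda/8,
\]
where $\Phi$ is the normal distribution function. For typical $t$ this forces $H(1/8)\ge1/4$, and hence $H(1/2)\ge1-e^{-c\Lambda}$.

Let $|f|\le1$ be measurable and zero outside the polytope, and put $g(t)=\int f\,d\gamma_t$. Then
\[
t_e\partial_eg=\Cov_{\gamma_t}\big(f,\Lambda k_ey_e(y_e-1)\big).
\]
By the Brascamp--Lieb inequality, for every unit vector $a$,
\[
\Var_{\gamma_t}\sum_ea_e\Lambda\sqrt{k_e}\,y_e(y_e-1)\le\Lambda\max_e\E_{\gamma_t}(2y_e-1)^2 .
\]
The maximum is $O(1)$ for typical $t$. It is $O(N^2)$ for every possible $t$, because the mean of a convex potential exceeds its minimum by at most the dimension. Hence
\[
\E\Gamma(g)(t)\le C\Lambda\,\E\Var(f\mid t)+e^{-c\Lambda}.
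\]
Apply Theorem~\ref{poinc} to $g(x/Y)$ with $Y$ fixed, and the Poincar\'e inequality of $Y$ with $x$ fixed. This gives $\Var g\le\Lambda^C\E\Gamma(g)+e^{-c\Lambda}$. Since $g$ is negligibly close to $\E(f\mid t)$ in $L^2$,
\[
\Var\E(f\mid t)\le\Lambda^C\big(\Var f-\Var\E(f\mid t)\big)+e^{-c\Lambda}.
\]
Thus $\Var Pf\le\Var\E(f\mid t)\le(1-\Lambda^{-C})\Var f+e^{-c\Lambda}$. Iterate this, with $Mf$ the density of the part of $\nu$ dominated by $M\pi$. As $P$ is reversible, the first claim follows.

For the simulation it is enough to sample $\gamma_t$. Scale the total mass to $1$. Applying \eqref{crude} to the matrix $(r_is_j)$ and using (L2), all $x_e$ and $t_e$ are typically between $e^{-C\Lambda}$ and $2$. View $\mathcal A$ as a bipartite graph on rows and columns, with conductances $t_e^2/(\Lambda k_e)$. A linear system in its Laplacian can be solved to accuracy $e^{-C\Lambda}$ in $pq\Lambda^C$ operations \cite{ST}.

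The marginal of $x_{\mathcal F}$ under $\gamma_t$ is the exponential of a concave quadratic on a polyhedron. The polyhedron is given by nonnegativity and one balance equation for each component of the graph. The coefficients of the quadratic are found with $O(K)$ Laplacian solves. Its dimension is at most $(K+1)^2$, and the current state supplies a relative interior point. So it can be sampled to accuracy $e^{-\Lambda}$ in $\Lambda^C$ operations by a general log-concave sampler \cite{LV2}.

Given $x_{\mathcal F}$, the vector $x_{\mathcal A}$ consists of independent Gaussians conditioned on their margins. Draw the Gaussians and project them with one more solve. Then restore the margins exactly along a spanning forest. Finally, add a Gaussian perturbation along the fundamental cycles, much larger than the numerical error and much smaller than every standard deviation. This turns the numerical error into a negligible error in total variation.
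\end{proof}

For two rows, a warm start is easy to find.

\begin{cor}\label{two}
A weighted table with two rows, whose margins have ratios at most $e^\Lambda$, can be sampled with negligible error in $q\Lambda^C$ operations.
\end{cor}
\begin{proof}
We must sample $q$ independent scaled Beta variables conditioned on their sum. Tilt them by a common exponential so that the prescribed sum is the mean, and let $\sigma^2$ be the total variance. Draw the $\lfloor q/2\rfloor$ variables of smallest variance from the tilted product law, conditioned on their sum being within $c\sigma$ of its mean. By (L1), this event has probability at least $c'$.

The other variables have total variance at least $\sigma^2/2$. So the density of their sum at the required value is at least $c'/\sigma$, while the density of the full sum is at most $1/\sigma$. Our draw therefore has density at most $C$ with respect to the correct marginal. Repeat on the remaining variables, with a new tilt, until one is left. The result is $(q^C,0)$-warm, and Theorem~\ref{mix} applies. The tilts, moments and draws need only bisection and one-dimensional quadrature, at a cost of $\Lambda^C$ per variable.
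\end{proof}

\section{Splitting of the Rows}\label{sec4}

This section compares a table with the tables obtained by merging its rows. Let $T$ have some disjoint pairs of rows, indexed by $a$, where the two rows of a pair have equal weight. \emph{Merging} a pair means adding its entries, its row sums and its weights. Let $T^\circ$ be the merged table, and let $X^a$ be its row coming from pair $a$.

For a pair whose rows have cell weights $k_l$, let $f_X$ be the density of $\sum_lX_lB_l$, where the $B_l\sim\mathrm{Beta}(k_l,k_l)$ are independent. Substitute $(XB,X(1-B))$ for the two entries in each column. This shows that the merged image of $\pi_T$ is proportional to
\begin{equation}\label{marg}
\prod_af_{X^a}(\rho_a)\;\pi_{T^\circ},
\end{equation}
where $\rho_a$ is the smaller row sum of pair $a$. Given the merged matrix, the pairs are independent weighted tables with two rows.

\emph{Splitting} means sampling these conditional laws by Corollary~\ref{two}. If the law of the merged matrix is warm for \eqref{marg}, exact splitting gives a law that is equally warm for $\pi_T$.

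\begin{defin}
There is a \emph{transition} from $T'$ to $T$ if the following holds. Both tables give the same table $T^\circ$ after merging some pairs (possibly none), and the merged image of $\pi_{T'}$ is $(CN/\delta,\ \delta+e^{-c\Lambda})$-warm for the merged image of $\pi_T$, for every $0<\delta<1$.
\end{defin}

A transition followed by Theorem~\ref{mix} turns a sample of $T'$ into a sample of $T$. We need two estimates on densities of sums.

\begin{lem}\label{smooth}
Let $f$ be the density of a sum of independent log-concave variables with total variance $\sigma^2$. Let $\bar\sigma^2>0$ be the total variance without the two largest terms. Then $\|f'\|_\infty\le C/(\sigma\bar\sigma)$ and $\|f''\|_\infty\le C/(\sigma\bar\sigma^2)$.
\end{lem}
\begin{proof}
Sort the terms by decreasing variance and deal them cyclically into three groups. Then $f=f_1*f_2*f_3$, with variances at least $\sigma^2/3$, $\bar\sigma^2/3$ and $\bar\sigma^2/3$. By (L1), $\|f_1\|_\infty\le C/\sigma$. By unimodality, $f_2'$ and $f_3'$ are measures of total variation at most $C/\bar\sigma$.
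\end{proof}

\begin{lem}\label{second}
Let $n=\sum k_l$, $0<\rho\le\frac12\sum X_l$ and $0\le d\le c\rho/\sqrt n$. Then
\[
f_X(\rho+d)f_X(\rho-d)\ge f_X(\rho)^2\exp\big(-Cnd^2/\rho^2-Cd/\rho\big).
\]
\end{lem}
\begin{proof}
A $\mathrm{Beta}(k,k)$ variable is a convex combination of $k$ independent uniform variables, with coefficients that are $\mathrm{Dirichlet}(2,\dots,2)$ and independent of them. By Cauchy--Schwarz, the inequality is preserved under mixtures. So we may assume that there are $n$ terms, all uniform.

Exponential tilting does not change the inequality. Tilt so that the mean is $\rho$. Each term then has a nonincreasing density on an interval starting at $0$, so its standard deviation is comparable to its mean.

If the two terms of largest variance carry half of the mean, then $\sigma\ge c\rho$. By (L1) and concavity, the logarithm of the tilted density is $C/\sigma$-Lipschitz within $c\sigma$ of $\rho$. This gives the term $Cd/\rho$. Otherwise $\bar\sigma\ge c\rho/\sqrt n$, and Lemma~\ref{smooth} with Taylor's formula gives the term $Cnd^2/\rho^2$.
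\end{proof}

\begin{prop}\label{equal}
Suppose that in each pair the ratio of the two row sums is at most $e^\eta$. Let $T'$ be obtained from $T$ by replacing both sums in each pair by their average. Then $C(1+\eta N)$ transitions, between tables of the same size, lead from $T'$ to $T$.
\end{prop}
\begin{proof}
Decrease all the $\rho_a$ geometrically from the averages to their final values, in $L=\lceil C(1+\eta N)\rceil$ steps. One step has the form $\rho\to\rho-d$, with $d_a\le\eta\rho_a/L$. Let $\nu_0,\nu_+,\nu_-$ be the laws \eqref{marg} at $\rho$, $\rho+d$ and $\rho-d$, with normalizing constants $Z_0,Z_+,Z_-$.

By Pr\'ekopa's theorem, $Z_+Z_-\le Z_0^2$. The numbers $n$ of Lemma~\ref{second} add up to at most $N^2$, and there are at most $N$ pairs. Hence, everywhere,
\[
\frac{d\nu_+}{d\nu_0}\cdot\frac{d\nu_-}{d\nu_0}\ge\exp\big(-CN^2\eta^2/L^2-CN\eta/L\big)\ge e^{-1}.
\]
By Markov's inequality, the first factor is at most $1/\delta$ outside a set of $\nu_0$-measure $\delta$. There $d\nu_0/d\nu_-\le e/\delta$.
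\end{proof}

It remains to pass from a merged row to two rows with equal weights and equal sums. Call such rows \emph{twins}. Put $F(X)=f_X(\frac12\sum X_l)$. By (L1), $F(X)$ is comparable to $(\sum X_l^2/k_l)^{-1/2}$. Thus, for fixed $\sum X_l$,
\begin{equation}\label{one}
\max F\le CN\min F .
\end{equation}
So splitting a single pair of twins is always a transition. Many pairs can be split at once if their rows are well spread.

\begin{prop}\label{batch}
Let $T_B$ have $B$ disjoint pairs of twin rows outside $I_0$, and let $q\ge10\Lambda$. Let $T_n$ be obtained by merging all but the first $n$ pairs. Suppose there are $b>0$ and $\kappa\ge1$ such that, in every $T_n$, every row $i$ coming from these pairs satisfies
\begin{equation}\label{spread}
u_{il}\le\kappa b\ \text{ for all }l,\qquad u_{il}\ge b\ \text{ for at least $q/5$ values of }l .
\end{equation}
If $B\kappa^2\le q/\Lambda^{C_1}$, with $C_1$ a large absolute constant, then there is a transition from $T_0$ to $T_B$.
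\end{prop}
\begin{proof}
Put $\tau_l=-X_l\partial_l\log F$. Let $V_l=X_l(B_l-\frac12)$, and let $g$ be the density of $\sum_{l'\ne l}V_{l'}$. Then $F=\E g(V_l)$ and $\tau_lF=-\E V_lg'(V_l)$. Since $g$ is even and unimodal, $\tau_l\ge0$. Since $F$ is homogeneous of degree $-1$, $\sum\tau_l=1$.

Let $\Theta$ be the sum of the variances of the $V_l$ without the three largest. Then
\[
\tau_l\le C\Var(V_l)/\Theta\le CX_l^2/(k_l\Theta).
\]
If $V_l$ carries at most half of the total variance, this follows from Lemma~\ref{smooth} and $g'(0)=0$. Otherwise it follows from $\tau_l\le1$.

Work in any of the tables $T_m$. By \eqref{spread}, typically $X_l\le C\Lambda k_l\kappa b$ for all $l$. Lemma~\ref{small}, with submatrices through $(1,1)$, shows that typically $\Theta\ge cqb^2/\Lambda^6$. Hence typically
\[
\sum_l\tau_l^2/k_l\le\max_l\tau_l/k_l\le\Lambda^C\kappa^2/q .
\]
Let $G_n=\sum_{a\le n}\log F(X^a)$. This is a $C^1$ function of cells in $\mathcal A$. It satisfies $\Gamma(G_n)\le N$ everywhere, and typically $\Gamma(G_n)\le\Lambda^{C-C_1}$.

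Let $z$ be at least the median of $G_n$. Apply Theorem~\ref{poinc} to a smooth function of $G_n$ that rises from $0$ at $z$ to $1$ at $z+1/\Lambda$. For $C_1$ large, this gives
\[
\PP(G_n>z+1/\Lambda)\le e^{-1}\PP(G_n>z)+e^{-c\Lambda}.
\]
Iterate, and do the same for $-G_n$. Thus in every $T_m$, $G_n$ is typically within $1$ of its median.

We must still compare the medians in different tables. Let $\nu_n\propto e^{G_n}\nu_0$ be the merged image of $\pi_{T_n}$. Let $z_n$ and $z_n'$ be medians of $G_n$ under $\nu_0$ and $\nu_n$. We claim that $|z_n-z_n'|\le2$, which is clear for $n=0$.

Suppose it holds for $n$. Then the set $\{|G_n-z_n|\le3\}$ is typical for both $\nu_0$ and $\nu_n$. On this set the two measures are therefore within an absolute constant factor of each other. By \eqref{one}, $\nu_{n+1}\le CN\nu_n$. So the event $|G_{n+1}-z_{n+1}|\le1$, which is typical for $\nu_0$, has $\nu_{n+1}$-probability greater than $1/2$. This proves the claim for $n+1$, and no error accumulates in the induction. The case $n=B$ shows that $\nu_0$ is $(C,e^{-c\Lambda})$-warm for $\nu_B$.
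\end{proof}

\section{The Multilevel Algorithm}\label{sec5}

This section chooses the order of merging. Here the row weights and the column weights each add up to exactly $N$, and the margins have ratios at most $e^\Lambda$. Condition \eqref{spread} involves unknown means, so we first compute a rough substitute for them. Put $\varphi(y)=y-1-\log y$.

\begin{lem}\label{typ}
In $N^2\Lambda^C$ operations one can compute positive numbers $\alpha_i$ and $\beta_j$, equal for rows with equal $r_i/w_i$ and for columns with equal $s_j/v_j$, with the following property. There is a matrix $z$ with $c\le z_{ij}/\min(\alpha_i,\beta_j)\le C$ such that
\begin{equation}\label{ent}
\sum_ek_e\,\varphi(u_e/z_e)\le CN\log N .
\end{equation}
The same $z$ works for every table obtained by merging twins.
\end{lem}
\begin{proof}
We first show that every positive $x\in\Omega(r,s)$ satisfies
\begin{equation}\label{mean}
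\sum_ek_e\log(x_e/h_e)\le4N\log N .
\end{equation}
Let $Z(r,s)$ be the integral of $\prod x_e^{k_e-1}$ over $\Omega(r,s)$. It is log-concave, and homogeneous of degree $N^2-(p+q-1)$. Take a supergradient of $\log Z$ at $(r,s)$, and let $a_e$ be its value on the margins of the matrix with a single $1$ in cell $e$. Then $\sum a_ex_e$ is constant on the polytope. By homogeneity, it equals $N^2-(p+q-1)$.

Adding $\theta>0$ to the two margins through $e$ does not decrease $Z$, so $a_e\ge0$. Subtracting $\theta$ multiplies $Z$ by $\E[(1-\theta/x_e)^{k_e-1};x_e>\theta]$. Letting $\theta\to0$ and using (L2) gives $a_eh_e\le k_e$. So the numbers $\lambda_e=k_e-a_eh_e$ are nonnegative and add up to $p+q-1$. By \eqref{crude},
\[
\sum k_e\log\frac{x_e}{h_e}\le\sum a_e(x_e-h_e)+\sum\lambda_e\log N^2 ,
\]
which proves \eqref{mean}.

Divide the rows into $O(\Lambda\sqrt N)$ classes, in each of which $r_i/w_i$ varies by a factor at most $1+1/(10\sqrt N)$. Keep rows with equal $r_i/w_i$ together. Redistribute the total of each class in proportion to the weights, and call the new sums $\bar r_i$. Define $\bar s_j$ similarly. Let $(k_ez_e)$ maximize $\sum k_e\log x_e$ on $\Omega(\bar r,\bar s)$. Then $1/z_{ij}$ is the sum of a function of the class of $i$ and a function of the class of $j$. Since the class totals are unchanged, $\sum h_e/z_e=\sum k_e$.

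Put $\epsilon_i=r_i/\bar r_i-1$ and $\epsilon_j'=s_j/\bar s_j-1$. These have weighted mean zero in each class. So the matrix $x_{ij}=k_{ij}z_{ij}(1+\epsilon_i+\epsilon_j')$ lies in $\Omega(r,s)$, and
\[
\sum k_e\varphi(u_e/z_e)=\sum k_e\log\frac{z_e}{u_e}=\sum k_e\log\frac{x_e}{h_e}-\sum k_{ij}\log(1+\epsilon_i+\epsilon_j').
\]
In the last sum the linear terms cancel, and the rest is $O(N)$. This proves \eqref{ent}. Merging twins changes neither $z$ nor the argument.

Let $\alpha_i=\max_jz_{ij}$ and $\beta_j=\max_iz_{ij}$. Then $1/z_{ij}=1/\alpha_i+1/\beta_j-1/\max z$, so $z_{ij}$ is within a factor $2$ of $\min(\alpha_i,\beta_j)$. It suffices to know $z$ up to a factor $2$, which follows from solving the maximization to a small constant additive error. On classes, that problem has $O(\Lambda^2N)$ variables and $O(\Lambda\sqrt N)$ equations. Path following \cite{NN} solves it in $\sqrt N\Lambda^C$ Newton steps, each costing $N^{3/2}\Lambda^C$.
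\end{proof}

\begin{prop}\label{plan}
Let $N$ be a power of $2$, and let $T$ be an $N\times N$ table with all weights $1$. In $N^2\Lambda^C$ operations one can construct a sequence of transitions that starts from a table with a single row or column and ends at $T$. The sum of the sizes $pq$ of its tables is at most $N^2\Lambda^C$.
\end{prop}
\begin{proof}
We build the sequence backwards, in rounds. All weights will be powers of $2$. Let the current table have size $p\times q$.

Among the rows of each weight, sort the sums and pair consecutive rows. The logarithms of the ratios within pairs add up to $O(\Lambda^2)$. So if $p\ge4\Lambda$, at least $p/4$ pairs have logarithmic ratio at most $C\Lambda^2/p$. If $2\le p<4\Lambda$, at least one pair does, since the weights add up to a power of $2$ and the smallest one must be repeated. \emph{Equalizing} the rows means averaging the sums in these pairs, which makes them twins. By Proposition~\ref{equal}, it is undone by transitions of total size
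\[
C(1+\Lambda^2N/p)\,pq\le C\Lambda^2N^2 .
\]
The same holds for columns. Put $A=C_1+5$.

\emph{Small tables: $\min(p,q)\,pq\le\Lambda^AN^2$.} Say $p\le q$. Equalize the rows and merge the pairs one at a time. By \eqref{one}, this gives transitions of total size at most $p^2q\le\Lambda^AN^2$.

\emph{Large tables: $\min(p,q)\,pq>\Lambda^AN^2$.} Then $p,q\ge\Lambda^{A/2}\sqrt N$. Equalize the rows and the columns, and apply Lemma~\ref{typ}. Let $\alpha^*$ be the median of $\alpha_i$ over paired rows, and $\beta^*$ the median of $\beta_j$ over paired columns. By symmetry, assume $\alpha^*\le\beta^*$.

The $\alpha_i$ occupy $O(\Lambda)$ dyadic intervals. Indeed, $\sum x_e/z_e=N^2$ for all $x\in\Omega(r,s)$, and taking $x_{ij}$ proportional to $r_is_j$ bounds $z$ from below. So for some $\theta\le\alpha^*$, at least $cp/\Lambda$ pairs have $\alpha_i\in[\theta,2\theta]$. In their rows, $z_{il}\le C\theta$ for all $l$, and $z_{il}\ge c\theta$ for at least $q/4$ columns. Sort these pairs by $r_i/w_i$. We merge the middle third, omitting the at most $K+1$ pairs that meet $I_0$. For $C_1$ large, at least $cp/\Lambda$ pairs remain.

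To check \eqref{spread}, consider any table obtained by merging some of these pairs. By \eqref{ent}, the first third contains a row $i'$ with
\[
\sum_l\varphi(u_{i'l}/z_{i'l})\le\kappa_0:=C\Lambda^2N/p ,
\]
and the last third contains a row $i''$ with the same property. Since $y\le2+2\varphi(y)$, we have $u_{i'l}\le C\kappa_0\theta$ for all $l$. Since $\varphi(y)\ge1$ for $y\le e^{-2}$, we have $u_{i''l}\ge c\theta$ for at least $q/4-\kappa_0\ge q/5$ columns. By \eqref{mono}, every row of the middle third satisfies both bounds, up to constants. This is \eqref{spread} with $b=c\theta$ and $\kappa=C\kappa_0$.

Proposition~\ref{batch} therefore allows batches of $B=\lfloor p^2q/(\Lambda^AN^2)\rfloor\ge1$ pairs. The resulting transitions have total size at most $(1+p/B)\,pq\le3\Lambda^AN^2$.

In both cases, a round decreases $pq$ by a factor at most $1-c/\Lambda$. After $O(\Lambda^2)$ rounds a single row or column remains.
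\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
First suppose that $I=J=N$ is a power of $2$. Take $\Lambda=\lceil C\log(NU/\varepsilon)\rceil$. Every table in Proposition~\ref{plan} has margins with ratios at most $NU$. Start from the unique point of the first table. At each transition, merge and split as prescribed, and then run $\Lambda^C$ steps of the Gibbs sampler.

Suppose the input to a transition is an exact sample. The two-row problems typically have margins with ratios at most $e^{C\Lambda}$, so Corollary~\ref{two} applies with $C\Lambda$ in place of $\Lambda$. In the definition of a transition, take $\delta=e^{-c_3\Lambda}$, with $c_3$ half of the constant $c$ in Theorem~\ref{mix}. The output is then negligibly far from its target. These errors add up over at most $N^2\Lambda^C$ transitions, to at most $\varepsilon/2$. A transition to a $p\times q$ table costs $pq\Lambda^C$, so the total cost is $N^2\Lambda^C$. If a subroutine exceeds its time bound or leaves the polytope, return the matrix proportional to $(r_is_j)$. This has negligible probability.

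In general, increase $N$ to a power of $2$. Put $\eta=\varepsilon/(8N^2)$, and let $\eta'$ be $\eta/(2N)$ times the smallest margin. Multiply the margins by $1-\eta$. Add $N-I$ rows and $N-J$ columns of sum $\eta'$. To balance the totals, add $(N-J)\eta'$ to the first row sum and $(N-I)\eta'$ to the first column sum. Sample this table.

Given the added cells, the original block of an exact sample is uniform on some $\Omega(r',s')$ with $(1-2\eta)(r,s)\le(r',s')<(r,s)$. Add to it the rank one matrix with margins $(r-r',s-s')$. The result is uniform on a subset of $\Omega(r,s)$ that contains a translate of $(1-2\eta)\Omega(r,s)$. The relative volume of this subset is at least $(1-2\eta)^{N^2}\ge1-\varepsilon/4$.
\end{proof}

\section{Some Extensions}

The rounding method of Dyer, Kannan and Mount \cite{DKM} transfers the result to integer tables with large margins. We use a crude threshold; see \cite{DKM,Mo} for sharper rounding estimates.

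\begin{cor}
If $I,J\le N$ and all margins are integers at least $N^4$, then a nonnegative integer table with these margins can be sampled within $\varepsilon$ of uniform in $O(N^2\log^C(NU/\varepsilon))$ operations, counting rounding as an operation.
\end{cor}
\begin{proof}
Let $d_{11}=N^2/2$, let $d_e=N/2$ elsewhere in the first row and column, and let $d_e=1/2$ otherwise. The margins of $d$ are at most $N^2$. The set of matrices $x\ge-d$ with margins $r,s$ is a translate of a transportation polytope. Sample it, round the entries with $i,j\ge2$, and complete the first row and column. Accept if the result is nonnegative.

Each integer table is obtained from a full unit cube. Every $x\ge d$ is accepted, and these points have relative volume at least $((1-N^{-2})/(1+N^{-2}))^{N^2}\ge c$. So $O(\log(1/\varepsilon))$ trials suffice.
\end{proof}

Theorem~\ref{main} is nearly linear in the size of the output only when $I$ and $J$ are comparable. The proof uses the presence of every cell, so it does not cover prescribed zeros or upper bounds on entries. The power of the logarithm is large, and we have not tried to reduce it.

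\begin{thebibliography}{99}
\small
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.
\bibitem{Ba} A. Barvinok, \emph{What does a random contingency table look like?}, Combin. Probab. Comput. 19 (2010).
\bibitem{BGVV} S. Brazitikos, A. Giannopoulos, P. Valettas and B.-H. Vritsiou, \emph{Geometry of Isotropic Convex Bodies}, Amer. Math. Soc., 2014.
\bibitem{CSBZ} V. Cappellini, H.-J. Sommers, W. Bruzda and K. \.Zyczkowski, \emph{Random bistochastic matrices}, J. Phys. A 42 (2009).
\bibitem{CDS} S. Chatterjee, P. Diaconis and A. Sly, \emph{Properties of uniform doubly stochastic matrices}, arXiv:1010.6136.
\bibitem{DZ} S. DeSalvo and J. Zhao, \emph{Random sampling of contingency tables via probabilistic divide-and-conquer}, Comput. Statist. 35 (2020).
\bibitem{DE} P. Diaconis and B. Efron, \emph{Testing for independence in a two-way table: new interpretations of the chi-square statistic}, Ann. Statist. 13 (1985).
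\bibitem{DLM} P. Diaconis, G. Lebeau and L. Michel, \emph{Gibbs/Metropolis algorithms on a convex polytope}, arXiv:1104.0749.
\bibitem{DKM} M. Dyer, R. Kannan and J. Mount, \emph{Sampling contingency tables}, Random Structures Algorithms 10 (1997).
\bibitem{Ef} B. Efron, \emph{Increasing properties of P\'olya frequency functions}, Ann. Math. Statist. 36 (1965).
\bibitem{GS} J. Goodman and A. Sokal, \emph{Multigrid Monte Carlo method. Conceptual foundations}, Phys. Rev. D 40 (1989).
\bibitem{Gr} P. Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, 1985.
\bibitem{GSTY} A. Gu, B. Shi, K. Tian and H. Yang, \emph{Polytope sampling at the speed of isoperimetry}, arXiv:2610.23775.
\bibitem{KV} Y. Kook and S. Vempala, \emph{Spectral gaps of hit-and-run and coordinate hit-and-run}, arXiv:2608.16878.
\bibitem{LST} Y. T. Lee, R. Shen and K. Tian, \emph{Structured logconcave sampling with a restricted Gaussian oracle}, Proc. COLT, 2021.
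\bibitem{LV2} L. Lov\'asz and S. Vempala, \emph{Fast algorithms for logconcave functions: sampling, rounding, integration and optimization}, Proc. FOCS, 2006.
\bibitem{LV} L. Lov\'asz and S. Vempala, \emph{The geometry of logconcave functions and sampling algorithms}, Random Structures Algorithms 30 (2007).
\bibitem{Mo} B. Morris, \emph{Improved bounds for sampling contingency tables}, Random Structures Algorithms 21 (2002).
\bibitem{NN} Yu. Nesterov and A. Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming}, SIAM, 1994.
\bibitem{OAI} OpenAI, \emph{Exact uniform sampling of contingency tables with arbitrary margins}, preprint, 2026, \texttt{github.com/openai/math}.
\bibitem{RW} M. R\"ockner and F.-Y. Wang, \emph{Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups}, J. Funct. Anal. 185 (2001).
\bibitem{ST} D. Spielman and S.-H. Teng, \emph{Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems}, SIAM J. Matrix Anal. Appl. 35 (2014).
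\end{thebibliography}

\end{document}
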